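# A Structural Perspective on Steering FTRL Learners: Three Obstructions and Universal Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player in a finite game can use its mixed strategy to steer opponents who run continuous-time follow-the-regularized-leader (FTRL). With one learner, controllability is known to depend only on the payoffs. With several learners, the known sufficient conditions involve a Lie-algebra rank that also depends on the regularizers. We ask which failures of this rank condition are forced by the game, and we show that there are exactly three: a conserved Fenchel-type coupling, a coalition whose internal game outsiders can only rescale, and a coalition that is indifferent whatever outsiders do. We also show that almost every small convex polynomial perturbation of given regularizers, of sufficiently high degree, maximizes the rank at every interior state of every game with the given learner action sets.

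For these *universal* regularizers, absence of the three obstructions is necessary and sufficient for controllability, provided that the controller has a fully mixed neutralizing strategy at each state, or one fully mixed strategy under which play is recurrent. Examples show that neither the entropic nor the quadratic regularizer is universal.

## I. Introduction

An FTRL learner responds to its cumulative payoffs through a fixed choice map. Any other player influences those payoffs, and can therefore treat the learner as a control system. Zhang, Du, and Dong [1] asked when such a player, the controller, can move the learners between arbitrary fully mixed profiles.

Their answers for one learner and for several are of different kinds. For one learner they give an exact criterion on the payoff matrix, and the regularizer plays no role. For several learners they give two sufficient conditions. Each combines a hypothesis on the drift with the requirement that iterated Lie brackets span the tangent space everywhere. These brackets mix the payoffs with derivatives of the regularizers of all orders.

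When steering fails, then, is the game responsible, or is it the way the learners learn? A failure caused by the game protects every FTRL population. A failure caused by a coincidence among regularizers may disappear after a small change of algorithm. Both occur. We give a game in which three replicator learners are confined to a surface, although arbitrarily small changes of their regularizers make them fully controllable.

This paper separates the two causes, through three results.

1. There are *universal* profiles of regularizers, which maximize the Lie rank simultaneously at all interior states of all games with given learner action sets. They occur arbitrarily close to any profile (Theorem 1).
2. In any finite game, the maximal rank is full at a state exactly when the game is not *balanced*, no coalition is *geared*, and the state is not *frozen* (Theorem 2). These conditions involve only the payoffs.
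3. For universal profiles, under a drift hypothesis that includes both hypotheses of [1], the same conditions characterize controllability (Theorem 3). In that setting, either every attainable set has measure zero, or any two states outside a set of codimension at least two can be joined. Linear algebra on the payoff table decides which case holds.

## II. Related Works

### A. Steering and Exploiting Learners

The closest work is [1], whose model we use. Lie-algebraic controllability of replicator systems was studied earlier by Raju and Krishnaprasad [2]. Other work optimizes a player's payoff against a learner [3], compares regularizers by the surplus they concede [4], or steers learners with payments [5]. Our subject is the set of games in which some choice of regularizers permits steering.

### B. Conservation Laws of FTRL

Fenchel couplings are conserved in zero-sum games with an interior equilibrium [6]. Legacci et al. [7] show that conservation of a positively weighted coupling with a fully mixed center characterizes harmonic games, and they deduce Poincaré recurrence. Our first obstruction is their identity with arbitrary real coefficients, imposed for every action of the controller. Our contribution is the converse: together with two coalition obstructions, it accounts for every rank failure shared by all regularizers.

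### C. Structural and Generic Controllability

Structural controllability [8] and its nonlinear analogue [9] fix an interaction graph and let the couplings vary. Generic node nonlinearities appear in work on identifiability [10]. Generic pairs of vector fields [11], and of Hamiltonians [12], are known to act transitively. These results do not apply here, because our couplings are fixed. We vary only one function per learner, and that function is shared by all the control fields.

The passage from extension of jets to large codimension in Theorem 1 follows the method of Tougeron [13]. The use of recurrence to reverse a drift is classical [14, Ch. 4].

## III. Notation

Write $[N]=\{1,\dots,N\}$. The probability simplex in $\mathbb R^n$ is $\Delta_n$, and $\Delta_n^\circ$ is its relative interior. Learner $i\in[N]$ has $n_i\ge2$ actions. Set
$$H_i=\{\xi\in\mathbb R^{n_i}:\langle\xi,\mathbf 1\rangle=0\},\qquad H_S=\bigoplus_{i\in S}H_i,\qquad H=H_{[N]},\qquad d=\dim H.$$
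We fix orthonormal coordinates on each $H_i$ and identify a mixed strategy $x_i$ with $x_i-\mathbf 1/n_i$. Then $\mathcal X^\circ=\prod_i\Delta_{n_i}^\circ$ is an open subset of $H$.

Blocks of points carry subscripts, as in $x_S$ and $x_{-S}$. Blocks of vector fields carry superscripts, as in $X^S$. The symbol $\equiv$ denotes an identity in all free variables, and *null* means of Lebesgue measure zero.

## IV. Preliminaries

### A. Continuous-Time FTRL

Learner $i$ accumulates its payoff vector in $y_i$ and plays the maximizer of $\langle x_i,y_i\rangle-h_i(x_i)$ over its simplex.

**Assumption 1.** Each regularizer $h_i$ is continuous and strictly convex on $\Delta_{n_i}$. On $\Delta_{n_i}^\circ$ it is smooth, with positive definite Hessian along $H_i$.

A *profile* is a function $h(x)=\sum_ih_i(x_i)$ whose terms satisfy Assumption 1. By [1, Lemma 1], $\nabla h$ is a diffeomorphism from $\mathcal X^\circ$ onto an open set $M=\prod_iM_i\subset H$. Its inverse is $\nabla\phi$, where $\phi(z)=\sum_i\phi_i(z_i)$ is the Legendre transform of $h$. The profile is *steep* if each $|\nabla h_i|$ tends to infinity at the boundary. In that case $M=H$.

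### B. Geometric Control

For a family $\mathcal F$ of smooth vector fields on an open subset of $H$, let $\operatorname{Lie}_z\mathcal F$ be the span at $z$ of its members and their iterated brackets. The attainable set $\mathcal R(z)$ consists of the endpoints of finite concatenations of forward integral curves that start at $z$ and remain in the open set. The system is *controllable* if every attainable set is the whole state space.

**Proposition 1** (Krener; Chow–Rashevskii [15, Chs. 5, 8]). If $\operatorname{Lie}_z\mathcal F=H$, then $z$ lies in the closure of the interior of $\mathcal R(z)$. If this rank condition holds throughout a connected open set, then $\mathcal F\cup-\mathcal F$ is controllable there.

**Proposition 2** (Nagano [16]). If the fields are real analytic, then $\dim\operatorname{Lie}_z\mathcal F$ is constant along integral curves of their linear combinations.

**Proposition 3** (Bony; see [17]). Let $C$ be relatively closed in an open set $U$, and let $X$ be a smooth field on $U$. Call $\mathbf n\neq0$ an exterior normal at $z\in C$ if the open ball with center $z+\mathbf n$ and radius $|\mathbf n|$ lies in $U\setminus C$. Then $C$ is forward invariant under $X$ if and only if $\langle\mathbf n,X(z)\rangle\le0$ for all such $z$ and $\mathbf n$.

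We also use the basic dimension theory of semialgebraic sets [18]. In particular, such a set is a finite union of smooth submanifolds, and its projections are semialgebraic of no larger dimension.

## V. Problem Formulation

### A. The Controlled Dynamics

The controller has $m$ actions and plays $u\in\Delta_m$. Let $f^i(x,u)$ be the orthogonal projection of learner $i$'s payoff vector onto $H_i$. In the projected dual coordinates $z=\nabla h(x)$, the system of [1] is
$$\dot z=F_u(z):=f(\nabla\phi(z),u),\qquad z\in M,\quad u\in\Delta_m. \tag{1}$$
Controls are piecewise constant. We identify states $x\in\mathcal X^\circ$ with their images in $M$.

The map $f$ is linear in $u$. For $a\in[m]$, put $f_a=f(\cdot,e_a)$. Each $f_a$ belongs to the finite-dimensional space $\mathcal V$ of maps $H\to H$ whose $i$th block is independent of $x_i$ and affine in each other $x_j$. Conversely, every tuple in $\mathcal V^m$ comes from a game.

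Define the *Lie rank*
$$\operatorname{rk}_h(x)=\dim\operatorname{Lie}_{\nabla h(x)}\{F_u:u\in\Delta_m\}.$$
The rank hypotheses of [1, Theorems 2 and 3] imply $\operatorname{rk}_h\equiv d$. We ask for which games this can hold for some $h$.

### B. Jets

Introduce a variable $p_{i,\alpha}$ for each derivative $\partial^\alpha\phi_i$ with $|\alpha|\ge1$. The variables of order one are the coordinates of $x$. Let $\mathcal J^r$ be the real vector space whose coordinates are the variables of order at most $r$. Write $J\phi(z)$ for the values of all these derivatives at $z$, and $J^r\phi(z)\in\mathcal J^r$ for the truncation.

The total derivatives $D_{i,l}$ are the commuting derivations given by $D_{i,l}\,p_{j,\alpha}=\delta_{ij}\,p_{j,\alpha+e_l}$. For $H$-valued rational functions $X,Y$ of the jet variables, set
$$[X,Y]=\sum_{i,l}\big(X^{i,l}D_{i,l}Y-Y^{i,l}D_{i,l}X\big). \tag{2}$$
A *formal bracket* is an iterated bracket of $f_1,\dots,f_m$ under (2), the $f_a$ themselves having length one. A formal bracket of length at most $r$ is a polynomial on $\mathcal J^r$. Evaluating it at $J\phi(z)$ gives the corresponding Lie bracket for (1).

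A *test potential* is any polynomial $\phi(z)=\sum_i\phi_i(z_i)$, convex or not. Its *rank* is $\dim\operatorname{Lie}_0\{f_a\circ\nabla\phi\}$. For $x\in H$, let $\rho(x)$ be the largest rank of a test potential with $\nabla\phi(0)=x$. Since the Lie rank at a point is witnessed by a finite jet,
$$\operatorname{rk}_h(x)\le\rho(x)\quad\text{for every profile }h\text{ and every }x\in\mathcal X^\circ. \tag{3}$$

## VI. Main Results

### A. Universal Regularizers

We first show that the regularizers most favorable to the controller need not be adapted to the game or to the state.

**Definition 1** (Universal profile). Fix $n_1,\dots,n_N$. A profile $h$ is *universal* if $\operatorname{rk}_h(x)\ge\operatorname{rk}_{h'}(x)$ for every $m$, every game, every $x\in\mathcal X^\circ$, and every profile $h'$.

**Theorem 1** (Universal profiles are generic). There is an integer $r$, depending only on $n_1,\dots,n_N$, with the following property. Let $h$ be a profile. Let $\Theta$ be an open set of polynomials $\theta=\sum_i\theta_i(x_i)$ of degree at most $r$ such that every $h+\theta$ is a profile. Then $h+\theta$ is universal for almost every $\theta\in\Theta$. More precisely, for almost every $\theta$, it attains equality in (3) in every game and at every interior state.

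One may always take for $\Theta$ the cone of polynomials with positive definite Hessian on the closed simplices. Its closure contains $0$. For the entropic and quadratic profiles, one may also take a neighborhood of $0$. These perturbations preserve steepness.

The proof rests on the following lemma. It says that, even after finitely many derivatives are prescribed, the jets of the learners who can move satisfy no fixed algebraic relation along the motion.

**Lemma 1.** Fix a game, $r\ge1$, and $\sigma\in\mathcal J^r$ with first-order part $x^0$. Let $\mathcal P$ be the affine space of test potentials with $J^r\phi(0)=\sigma$. There exist $u\in\Delta_m$ and a possibly empty set $S\subset[N]$ such that:

1. $f^S(x^0_S,\cdot,\cdot)\equiv0$.
2. For every nonzero polynomial $P$ in the jet variables of the learners outside $S$, some $\phi\in\mathcal P$ makes the germ $P^\phi(t):=P(J\phi(z(t)))$ nonzero. Here $\dot z=f(\nabla\phi(z),u)$ and $z(0)=0$.

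*Proof.* For each $S$, the vectors $u\in\mathbb R^m$ with $f^S(x_S^0,\cdot,u)\equiv0$ form a linear subspace. Choose $u\in\Delta_m$ outside all those subspaces that are proper. Let $T$ be the set of learners $i$ such that $z_i(t)\not\equiv0$ for some $\phi\in\mathcal P$, and let $S=[N]\setminus T$.

*Step 1: A minimal relation.* Suppose 2) fails, and take a counterexample $P$ of least degree. It is not constant. Write $P_{i,\alpha}=\partial P/\partial p_{i,\alpha}$. By minimality, some germ $P_{i,\alpha}^\phi$ is nonzero for some $\phi\in\mathcal P$.

Every Taylor coefficient of $z(t)$ or of $P_{i,\alpha}^\phi(t)$ is a polynomial in the coefficients of $\phi$. Finitely many nonzero polynomial functions on an affine space are simultaneously nonzero somewhere. We can therefore fix $\phi\in\mathcal P$ for which some $P_{i,\alpha}^\phi$ is nonzero and $z_i\not\equiv0$ for all $i\in T$.

Let $\nu$ be the least order of vanishing at $t=0$ among the germs $P_{i,\alpha}^\phi$, and let it be attained for learner $j\in T$. Write $z_j(t)=bt^\mu+O(t^{\mu+1})$, with $b\ne0$ and $\mu\ge1$. Put
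$$\kappa=\min_\alpha\big(\operatorname{ord}P_{j,\alpha}^\phi-\mu|\alpha|\big).$$
Since $|\alpha|\ge1$, we have $\kappa\le\nu-\mu$. Let $\lambda_\alpha$ be the coefficient of $t^{\kappa+\mu|\alpha|}$ in $P_{j,\alpha}^\phi$. At least one $\lambda_\alpha$ is nonzero, and only finitely many are.

*Step 2: Variation of the potential.* Let $\psi(z_j)$ be a homogeneous polynomial of degree $L>r$. Then $\phi+\varepsilon\psi\in\mathcal P$. The derivative $\chi(t)$ of the trajectory with respect to $\varepsilon$ at $0$ solves a linear equation with $\chi(0)=0$. Its forcing term is $O(|\nabla\psi(z_j(t))|)=O(t^{\mu(L-1)})$, so $\chi(t)=O(t^{\mu(L-1)+1})$.

Differentiating $P^{\phi+\varepsilon\psi}\equiv0$ gives
$$\sum_\alpha P_{j,\alpha}^\phi(t)\,\partial^\alpha\psi(z_j(t))=-\sum_{i,\alpha}P_{i,\alpha}^\phi(t)\,\big\langle\nabla\partial^\alpha\phi_i(z_i(t)),\chi_i(t)\big\rangle .$$
The right side has order at least $\nu+\mu(L-1)+1>\kappa+\mu L$. By homogeneity, the coefficient of $t^{\kappa+\mu L}$ on the left is $\sum_\alpha\lambda_\alpha\partial^\alpha\psi(b)$. This sum is therefore zero. By linearity, it is zero for every polynomial $\psi$ with no terms of degree at most $r$.

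Choose $\beta$ of maximal length with $\lambda_\beta\ne0$, and take $\psi=(z_j-b)^\beta\langle b,z_j\rangle^{r+1}$. The sum equals $\lambda_\beta\,\beta!\,|b|^{2r+2}\ne0$. This contradiction proves 2).

*Step 3: The remaining learners.* For every $\phi\in\mathcal P$ we have $z_S\equiv0$, and hence $f^S(x_S^0,x_T(t),u)\equiv0$, where $x(t)=\nabla\phi(z(t))$. By 2), the polynomial map $f^S(x_S^0,\cdot,u)$ is zero. The choice of $u$ now gives 1). ∎

Property 1) leads to the first of our obstructions.

**Definition 2** (Frozen state). A point $x$ is *frozen* if $f^S(x_S,\cdot,\cdot)\equiv0$ for some nonempty $S\subset[N]$.

Thus, while the coalition plays $x_S$, each member is indifferent among its actions, whatever the controller and the other learners do.

**Lemma 2.** Let $P$ be a $q\times q$ minor of a matrix whose columns are formal brackets, and let $x^0\in H$. Suppose that either

- (i) $P$ is nonzero at some jet with first-order part $x^0$, or
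- (ii) $P$ is a nonzero polynomial and $x^0$ is not frozen.

Then every finite jet with first-order part $x^0$ is the jet at $0$ of a test potential of rank at least $q$.

*Proof.* Apply Lemma 1 to the given jet. Let $P_0$ be obtained from $P$ by setting $x_S=x_S^0$. This polynomial is nonzero in case (i). In case (ii), $S$ is empty and $P_0=P$.

For any test potential whose gradient at $0$ has $S$-block $x_S^0$, all the fields $f_a\circ\nabla\phi$ are tangent to $\{z_S=0\}$. Their restrictions to that subspace depend only on the $\phi_i$ with $i\notin S$, and the same is then true of their brackets. Hence $P_0$ involves only the jet variables of learners outside $S$, and $P^\phi=P_0^\phi$ for $\phi\in\mathcal P$.

Lemma 1 gives $\phi\in\mathcal P$ and a small $t$ with $P^\phi(t)\ne0$. The Lie rank is at least $q$ at $z(t)$, and therefore at $0$ by Proposition 2. ∎

*Proof of Theorem 1.* Lie ranks depend only on the span of $f_1,\dots,f_m$. It therefore suffices to consider games $G$ in the finite-dimensional space $\mathcal G=\mathcal V^{\dim\mathcal V}$.

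*Step 1: Jets of deficient rank have large codimension.* Fix $q\in[d]$. Let $Z_r\subset\mathcal G\times\mathcal J^r$ be the algebraic set on which the formal brackets of length at most $r$ span fewer than $q$ dimensions.

For $s\ge r$, let $C_{r,s}$ consist of the pairs $(G,\sigma)\in\mathcal G\times\mathcal J^r$ all of whose extensions to order $s$ lie in $Z_s$. These sets are algebraic and decrease with $s$. By the Hilbert basis theorem, they equal a fixed set $C_r$ for all large $s$.

A pair lies in $C_r$ exactly when no test potential extending $\sigma$ has rank at least $q$. By Lemma 2(i), this means that $\rho(x)<q$ in the game $G$, where $x$ is the first-order part of $\sigma$. In particular, membership depends only on $(G,x)$.

Put $B_r=Z_r\setminus C_r$. Truncation maps $B_s$ into $B_r$, so $\operatorname{codim}B_r$ is nondecreasing in $r$. (The empty set has infinite codimension.) If $C_{r,s}=C_r$, then the fiber of $B_s$ over each point of $B_r$ lies in a proper algebraic subset of the space of extensions. Thus
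$$\operatorname{codim}B_s\ge\operatorname{codim}B_r+1,$$
and the codimension tends to infinity.

Choose $r\ge2$ with $\operatorname{codim}B_r>\dim\mathcal G+d$ for every $q\in[d]$. Let $E\subset\mathcal J^r$ be the union of the projections of these $d$ sets. It is semialgebraic, of codimension greater than $d$. If $J^r\phi(\nabla h(x))\notin E$, then $\operatorname{rk}_h(x)=\rho(x)$ in every game.

*Step 2: Almost every perturbation avoids $E$.* Let $\phi^\theta$ be the Legendre transform of $h+\theta$, and define
$$\Psi:\mathcal X^\circ\times\Theta\to\mathcal J^r,\qquad\Psi(x,\theta)=J^r\phi^\theta\big(\nabla(h+\theta)(x)\big).$$
Consider first the map that records $x$ and the derivatives of orders $2,\dots,r$ of each $h_i+\theta_i$ at $x_i$. It is a submersion, because a polynomial of degree $r$ can have arbitrary such derivatives.

The gradients of a function and of its Legendre transform are inverse maps. So the passage from these derivatives to those of the transform is a smooth involution on the set of jets with positive definite second-order part. Hence $\Psi$ is a submersion too.

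It follows that $\Psi^{-1}(E)$ is a finite union of submanifolds of dimension less than $\dim\Theta$. Its projection to $\Theta$ is null. Every $\theta$ outside that projection attains equality in (3) for all games and all interior states. ∎

### B. The Three Obstructions

We next determine when the maximal rank equals $d$. Besides frozen states, there are two obstructions, and both affect all states at once.

**Definition 3** (Balanced game). The game is *balanced* if there is a nonzero pair $(c,w)\in\mathbb R^N\times H$ with
$$\sum_{i=1}^N\langle c_ix_i-w_i,\,f^i(x,u)\rangle\equiv0. \tag{4}$$

**Definition 4** (Geared coalition). A set $S$ of at least two learners is *geared* if
$$f^S(x,u)\equiv g(x_{-S},u)\,v(x_S)$$
for a scalar polynomial $g$ and a polynomial map $v:H_S\to H_S$.

The members of a geared coalition play a fixed game among themselves. Outsiders affect only the size and sign of the stakes.

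**Theorem 2** (Exact rank criterion). For every finite game and every $x\in\mathcal X^\circ$, the following are equivalent:

1. $\operatorname{rk}_h(x)=d$ for some profile $h$.
2. $\operatorname{rk}_h(x)=d$ for every universal profile $h$.
3. The game is not balanced, no coalition is geared, and $x$ is not frozen.

For $N=1$, condition 3) says that the constant vectors $f_a$ span $H$. This is the rank condition of [1, Theorem 1]. We begin with necessity.

**Lemma 3.** Let $h$ be any profile. If the game is balanced or has a geared coalition, every attainable set is null. The attainable set of a frozen state is null, and no trajectory enters or leaves the set of frozen states.

*Proof.* Under (4), the function $\sum_ic_i\phi_i(z_i)-\langle w,z\rangle$ is constant along (1). Its gradient $(c_ix_i-w_i)_i$ vanishes only on a null set, so its level sets are null.

If $S$ is geared, then $\dot z_S$ is always a scalar multiple of one fixed vector field on $\prod_{i\in S}M_i$. Hence $z_S$ stays on one integral curve of that field. This curve is null because $\dim H_S\ge2$.

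If $S$ freezes a state, every $F_u$ is tangent to the slice through it on which $z_S$ is constant. This slice is null, consists of frozen states, and is invariant in both time directions. ∎

The main work is the converse. We show that the span of the brackets depends only on $x$. Without geared coalitions, its annihilator then carries a flat connection whose parallel sections are solutions of (4).

**Lemma 4.** If the game is not balanced and has no geared coalition, then some $d$ formal brackets have a determinant that is a nonzero polynomial.

*Proof.* Let $K_k$ be the field of rational functions on $\mathcal J^k$, and let $K=\bigcup_kK_k$. Let $\mathcal D\subset K\otimes H$ be the $K$-span of the formal brackets. By the Leibniz rule, $\mathcal D$ is closed under (2). Suppose that $\dim\mathcal D<d$.

Since the game is not balanced,
$$\text{for every learner }j\text{ there is an action }a\text{ with }f_a^j\not\equiv0. \tag{5}$$

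*Step 1: $\mathcal D$ is defined over $K_1=\mathbb R(x)$.* Take the reduced echelon basis of $\mathcal D$, and let $k\ge1$ be least such that its entries lie in $K_k$. For a learner $j$ and a real vector $\xi\in H_j$, define the derivations
$$\delta=\sum_{|\alpha|=k}\xi^\alpha\frac{\partial}{\partial p_{j,\alpha}},\qquad\delta'=\sum_{|\alpha|=k+1}\xi^\alpha\frac{\partial}{\partial p_{j,\alpha}}.$$
The derivation $\delta'$ annihilates the basis, so it preserves $\mathcal D$. On $K_k$ we have $\delta'D_{j,l}=\xi_l\delta$, and $\delta'D_{i,l}=0$ for $i\ne j$. Applying $\delta'$ to (2) gives
$$\langle X,\xi\rangle\,\delta Y-\langle Y,\xi\rangle\,\delta X\in\mathcal D \tag{6}$$
for all $X,Y\in\mathcal D$ with entries in $K_k$.

Suppose $k\ge2$. Take $X=f_a$ as in (5), so that $\delta X=0$, and let $Y$ be a basis vector. For $\xi$ outside a proper subspace of $H_j$, (6) gives $\delta Y\in\mathcal D$. All pivot coordinates of $\delta Y$ vanish, so $\delta Y=0$. Since $\delta Y$ is polynomial in $\xi$, the vector $Y$ is independent of every $p_{j,\alpha}$ with $|\alpha|=k$. This holds for all $j$, which contradicts the choice of $k$.

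Thus $k=1$. From now on, $\mathcal D$ denotes the $K_1$-span of the echelon basis. It consists of the vectors of the original space with entries in $K_1$, so it contains every $f_a$. Relation (6) holds in it with $\delta=\partial_\xi$, the directional derivative in $x$.

*Step 2: Projections of $\mathcal D$.* Let $\mathcal D^S$ be the projection of $\mathcal D$ to the blocks in $S$. By (5), it is nonzero when $S\neq\emptyset$. We claim that
$$\dim H_S\ge2\quad\Longrightarrow\quad\dim\mathcal D^S\ge2. \tag{7}$$
Otherwise, take a maximal $S$ with $\dim H_S\ge2$ and $\dim\mathcal D^S=1$. Choose $X\in\mathcal D$ such that one coordinate of $X^S$ equals $1$.

For $j\notin S$, maximality gives $Y\in\mathcal D$ with $Y^S=0$ and $Y^j\ne0$. Projecting (6) to $S$ shows that $\langle Y,\xi\rangle\partial_\xi X^S$ is a multiple of $X^S$ for each $\xi\in H_j$. The normalized coordinate forces this multiple to be zero. Hence $\partial_\xi X^S=0$ for generic $\xi\in H_j$, and then for all $\xi\in H_j$. So $X^S$ depends only on $x_S$.

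Rescale $X^S$ to a polynomial vector $v(x_S)$ whose entries have no common factor. Then $f_a^S=g_av$ for rational functions $g_a$, and coprimality makes each $g_a$ a polynomial. For $i\in S$, (5) gives $v^i\ne0$. Since $g_av^i=f_a^i$ has degree zero in $x_i$, every $g_a$ is independent of $x_i$, and so is $v^i$.

If $|S|\ge2$, this makes $S$ geared. If $S=\{i\}$, then $v$ is constant and $\dim H_i\ge2$, so a nonzero $w\in H_i$ orthogonal to $v$ solves (4) with $c=0$. Both cases are excluded, which proves (7).

*Step 3: Derivatives of the annihilator.* Let $\omega\in\mathcal D^\perp\subset K_1\otimes H$, and fix $j$. For $X\in\mathcal D$, consider the linear form
$$L_X(\xi)=\langle\partial_\xi\omega,X\rangle=-\langle\omega,\partial_\xi X\rangle,\qquad\xi\in H_j.$$
Pairing (6) with $\omega$ gives the identity
$$\langle X,\xi\rangle L_Y(\xi)=\langle Y,\xi\rangle L_X(\xi)\quad\text{in }K_1[\xi].$$
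Fix $X$ with $X^j\ne0$. Then $L_X=\gamma\langle X,\cdot\rangle$ for some $\gamma\in K_1$. This is immediate if $\dim H_j=1$. Otherwise (7) supplies $Y$ with $Y^j$ linearly independent of $X^j$, and the assertion follows from unique factorization.

Cancelling $\langle X,\xi\rangle$ now gives $L_Y=\gamma\langle Y,\cdot\rangle$ for every $Y\in\mathcal D$. In other words, $\partial_\xi\omega-\gamma\xi\in\mathcal D^\perp$.

Let the columns of $\Omega$ form a basis of $\mathcal D^\perp$, which is nonzero by assumption. We have shown that
$$\partial_\xi\Omega=\Omega\,\Gamma_\xi+\xi\,\gamma_j,\qquad\xi\in H_j. \tag{8}$$
Here $\gamma_j$ is a rational row vector, and $\Gamma_\xi$ is a rational square matrix that depends linearly on $\xi$.

*Step 4: Flatness.* For $\xi\in H_i$ and $\eta\in H_j$, put
$$R(\xi,\eta)=\partial_\eta\Gamma_\xi-\partial_\xi\Gamma_\eta+\Gamma_\eta\Gamma_\xi-\Gamma_\xi\Gamma_\eta.$$
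Differentiating (8) gives
$$\partial_\eta\partial_\xi\Omega=\Omega(\Gamma_\eta\Gamma_\xi+\partial_\eta\Gamma_\xi)+\eta\,\gamma_j\Gamma_\xi+\xi\,\partial_\eta\gamma_i.$$
Mixed partial derivatives commute, so every column of $\Omega R(\xi,\eta)$ lies in $\mathcal D^\perp\cap\operatorname{span}_{K_1}\{\xi,\eta\}$. Consequently, $R(\xi,\eta)=0$ whenever $\langle\xi,\cdot\rangle$ and $\langle\eta,\cdot\rangle$ are linearly independent on $\mathcal D$.

Unless $i=j$ and $\dim H_j=1$, such a pair exists. Indeed, each of $H_i$ and $H_j$ induces a nonzero functional on $\mathcal D$ by (5), and together they induce a space of dimension at least two by (7). Independence is the nonvanishing of a minor, so such pairs are dense in $H_i\times H_j$. By bilinearity, $R$ vanishes on $H_i\times H_j$. In the remaining case it vanishes by antisymmetry.

*Step 5: Construction of a solution of (4).* Choose a small open box on which all these rational functions are regular and $\Omega$ has full column rank. The equation $R=0$ is the Frobenius integrability condition for the linear system $\partial_\xi\tau=-\Gamma_\xi\tau$. Take a nonzero solution $\tau$ on the box, and set $\omega=\Omega\tau$. By (8),
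$$\partial_\xi\omega=c_j(x)\,\xi\quad\text{for }\xi\in H_j,\qquad\text{where }c_j=\gamma_j\tau.$$
Thus $\omega^j$ depends only on $x_j$, and its Jacobian is $c_j(x_j)I$. Moreover,
$$\sum_i\langle\omega^i(x_i),f_a^i(x)\rangle=0\quad\text{for every }a.$$
Each term with $i\ne j$ is affine in $x_j$, so the $j$th term is affine in $x_j$ as well. Its gradient in $x_j$ is $c_j(x_j)f_a^j(x_{-j})$. By (5), $c_j$ is constant.

Hence $\omega^j=c_jx_j-w_j$ with $(c,w)\ne0$. Identity (4) holds on the box, and therefore everywhere. The game is balanced, a contradiction. ∎

*Proof of Theorem 2.* Statements 1) and 2) are equivalent by Definition 1 and the existence of universal profiles. If 1) holds, Proposition 1 shows that the attainable set of $x$ has nonempty interior, and Lemma 3 gives 3). If 3) holds, Lemma 4 and Lemma 2(ii) give $\rho(x)=d$. Theorem 1 provides a profile that attains this rank. ∎

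### C. Controllability

To pass from rank to controllability, we need a hypothesis on the drift.

**Definition 5** (Reversibility). System (1) is *reversible* if at least one of the following holds:

- (a) For every $x\in\mathcal X^\circ$ there is $u_x\in\Delta_m^\circ$ with $f(x,u_x)=0$.
- (b) For some $u_0\in\Delta_m^\circ$, the field $F_{u_0}$ is complete on $M$ and has a dense set of recurrent points. A point $z$ is recurrent if $e^{t_nF_{u_0}}z\to z$ for some $t_n\to+\infty$.

A fully mixed uniformly neutralizing strategy, as in [1, Theorem 2], gives (a). A periodic drift, as in [1, Theorem 3], gives (b).

**Remark 1.** Condition (b) also holds if $h$ is steep and some $u_0\in\Delta_m^\circ$ makes the learners' game *harmonic*. This means that $\sum_ic_i\langle x_i-x_i^*,f^i(x,u_0)\rangle\equiv0$ for some $c_i>0$ and $x^*\in\mathcal X^\circ$. The argument is that of [6], [7]. The function $\sum_ic_i(\phi_i(z_i)-\langle x_i^*,z_i\rangle)$ is conserved by $F_{u_0}$, and it is coercive because $x^*$ is interior. The field is divergence free because $f^i$ does not depend on $x_i$. Poincaré's recurrence theorem then applies on each sublevel set.

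**Theorem 3** (Exact controllability criterion). Let $h$ be universal, and let (1) be reversible.

1. If the game is balanced or has a geared coalition, every attainable set is null.
2. Otherwise, the frozen states lie in an algebraic set of codimension at least two, and the attainable set of each unfrozen state is exactly the set of unfrozen states.

In particular, (1) is controllable if and only if the game is not balanced and has no geared coalition and no frozen interior state.

*Proof.* Part 1) is contained in Lemma 3. Assume the hypotheses of part 2).

*Step 1: The unfrozen states form a connected open set.* Fix a nonempty $S$, and expand the entries of all $f_a^S$ as polynomials in $x_{-S}$. The points frozen by $S$ are the common zeros of the coefficients, which are polynomials in $x_S$. By (5), for each $i\in S$ one of these coefficients is nonzero and independent of $x_i$. They therefore have no nonconstant common factor, and their common zero set has codimension at least two.

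Removing finitely many such sets from $\mathcal X^\circ$ leaves a connected open set. Let $M'$ be its image in $M$. It is invariant by Lemma 3, and the Lie rank is $d$ on it by Theorem 2.

*Step 2: Attainable sets are dense.* Fix $z_0\in M'$, and let $C$ be the closure of $\mathcal R(z_0)$ in $M'$. It is forward invariant under every $F_u$. Let $\mathbf n$ be an exterior normal at $z\in C$. By Proposition 3, the linear function
$$u\mapsto\langle\mathbf n,F_u(z)\rangle \tag{9}$$
is nonpositive on $\Delta_m$. We claim that it vanishes at a fully mixed strategy.

In case (a), it vanishes at $u_x$, where $x=\nabla\phi(z)$. In case (b), Proposition 1 shows that the interior of $\mathcal R(z_0)$ is dense in $C$, so recurrent points are dense in $C$. For such a point $y$ and any $t>0$,
$$e^{-tF_{u_0}}y=\lim_ne^{(t_n-t)F_{u_0}}y\in C.$$
By continuity, $C$ is invariant under $-F_{u_0}$. Hence (9) vanishes at $u_0$.

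A nonpositive linear function on a simplex that vanishes at an interior point is zero. By Proposition 3, $C$ is therefore invariant under every $\pm F_u$. Proposition 1 gives $C=M'$.

*Step 3: Exact reachability.* Let $z_1\in M'$. Proposition 1, applied to the fields $-F_u$, shows that the states that can be steered to $z_1$ contain a nonempty open subset of $M'$. This subset meets $\mathcal R(z_0)$, so $z_1\in\mathcal R(z_0)$.

This proves part 2). The final assertion follows from the two parts and Lemma 3. ∎

Combining Theorems 1 and 3 with Lemma 3 gives a statement about the game alone.

**Corollary 1.** Suppose the game satisfies (a). Then the following are equivalent:

1. The system is controllable for some profile.
2. The system is controllable for every universal profile.
3. The game is not balanced and has no geared coalition and no frozen interior state.

The same holds if some fully mixed controller strategy makes the learners' game harmonic, with 2) restricted to steep universal profiles.

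**Remark 2.** For rational payoffs, the alternative in Theorem 3 can be decided in time polynomial in the size of the full payoff table. Identity (4) is multiaffine, so it is a linear system in $(c,w)$ with one equation per pure profile. To test whether $S$ is geared, arrange the values of $f^S$ in a matrix. Its rows are indexed by a pure profile of $S$ and a coordinate of $f^S$, and its columns by the pure profiles of all other players. The coalition is geared exactly when this matrix has rank at most one. There are at most $2^N\le\prod_in_i$ coalitions.

## VII. Examples

All learners in this section have two actions. Let $s_i\in(-1,1)$ be the difference of learner $i$'s two probabilities, and give it the payoff vector $(b_i,-b_i)$. Half the difference of its cumulative payoffs, denoted by $\zeta_i$, satisfies $\dot\zeta_i=b_i$. The entropic regularizer gives $s_i=\tanh\zeta_i$, and the quadratic regularizer $\frac12|x_i|^2$ gives $s_i=2\zeta_i$. After rescaling $w$, identity (4) reads $\sum_i(c_is_i-w_i)b_i\equiv0$.

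### A. Examples with a Uniformly Neutralizing Strategy

Let $m=3$ and $b=(u_1-u_2)X(s)+(u_2-u_3)Y(s)$. The uniform strategy neutralizes all learners, so Corollary 1 applies.

*1) The entropic profile is not universal.* Take three learners and
$$X=(1,\,-1,\,s_2-s_1),\qquad Y=(s_2,\,s_1,\,1-s_1s_2).$$
Identity (4) for $X$ gives $c_3=0$ and $c_1=c_2=-w_3$. For $Y$, it then gives $w_1=w_2=w_3=0$. So the game is not balanced. All three $2\times2$ minors of $(X,Y)$ are nonzero polynomials, so no coalition is geared. A frozen coalition could not contain learner 1 or 2, and learner 3 alone is never frozen. The game is therefore controllable for every universal profile.

Under replicator dynamics, however, $\dot s_i=(1-s_i^2)b_i$. Along both $X$ and $Y$, one finds
$$\tfrac{d}{dt}(s_1+s_2)=(s_1+s_2)\,b_3.$$
Thus $(s_1+s_2)e^{-\zeta_3}$ is conserved under every control, and each attainable set lies in a surface. By Theorem 1, almost every small polynomial perturbation of degree at most $r$ of the three entropies makes the system controllable.

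*2) The quadratic profile is not universal.* Take $X=(1,0,s_2)$ and $Y=(0,1,s_1)$. Identity (4) forces $c=w=0$, the minors are $1$, $s_1$, and $-s_2$, and no state is frozen. The game is controllable for every universal profile. Quadratic learners nevertheless conserve $\zeta_3-2\zeta_1\zeta_2$.

*3) No obstruction can be omitted.* Each of the following games has exactly one of the three.

| $X$ | $Y$ | Obstruction |
|---|---|---|
| $(1,0,s_1)$ | $(0,1,s_2)$ | Balanced: $s_1b_1+s_2b_2-b_3\equiv0$ |
| $(1,\,2+s_3,\,s_1s_2)$ | $0$ | The three learners are geared |
| $(s_2,0)$ | $(0,s_1)$ | The state $s=0$ is frozen |

### B. An Example with Recurrent Drift

Place $N\ge5$ learners on a ring, with indices modulo $N$ and three-way interactions
$$X^i=s_{i+1}s_{i+2}-s_{i-1}s_{i-2}.$$
The controller has two actions and affects only learner 1, through $b=X+(u_1-u_2)e_1$. Since $\sum_is_iX^i\equiv0$, the uniform controller strategy makes the game harmonic.

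Identity (4) is equivalent to $c_1=w_1=0$ together with
$$\sum_i(c_i-c_{i+2})s_is_{i+1}s_{i+2}-\sum_i(w_i-w_{i+3})s_{i+1}s_{i+2}\equiv0.$$
The game is therefore balanced exactly when $N$ is divisible by 2 or 3. For those $N$, all attainable sets are null for every profile.

Now let $N$ be coprime to 6. The $X^i$ are irreducible and pairwise nonproportional. For a geared coalition $S$, the common factor $g$ at the uniform control would thus be constant. Then $S$ would contain the neighbors of each of its members, and hence all learners. This is impossible because $X$ and $e_1$ are not parallel.

A frozen coalition cannot contain learner 1. It therefore contains some $i$ but not $i+1$, and the coefficient of $s_{i+1}$ in $X^i$ forces $s_{i+2}=0$. By Theorem 3 and Remark 1, for every steep universal profile the controller can steer the whole ring between any two interior states at which no learner mixes uniformly.

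## VIII. Conclusion and Further Discussions

The Lie rank condition for controlled FTRL fails for all regularizers in exactly three situations, each of which can be read from the payoffs. Every other failure is removed, simultaneously for all games with the given learner action sets, by one arbitrarily small perturbation of the regularizers. For universal profiles in reversible systems, this gives a necessary and sufficient condition for steering any number of learners.

The results have three limits. The proof gives no explicit bound on the degree $r$. Without reversibility, Theorem 2 still applies, but full rank need not imply controllability. Finally, for a prescribed profile that is not universal, the three obstructions still prevent controllability but need not be the only ones. The first example shows that replicator dynamics have additional conservation laws, and we have not classified them.
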